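# Worst-case switching and convergence rates for group sparse control of time-invariant ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error estimates for optimal control problems with group sparsity depend on an exponent $\kappa$ in a measure condition on the unknown switching function. We ask how small this exponent can be for a linear time-invariant system with $n$ states and a convex quadratic terminal cost. Put $N=n(n+1)/2$. Unless the solution is singular on the whole time interval, the condition holds with $\kappa=1/N$, and for real spectrum the optimal control switches at most $N$ times. Both bounds are attained for every $n$ by systems with $n$ controls, whereas for coordinate-wise sparsity one can take $\kappa=1/n$. The small exponent shows in the actual errors. For $n\ge2$ we construct a problem with linear terminal cost for which the Euler scheme with mesh size $h$ and regularization parameter proportional to $h$ has an $L^1$-error of exact order $h^{1/N}$. For large $n$ and any prescribed positive definite terminal weight, we construct a problem for which the order is at most $(2+o(1))/n^2$, however the regularization parameter is coupled to the mesh size.

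**Mathematics Subject Classification.** 49K15, 49J30, 49M25, 34C10.

**Keywords and phrases.** Optimal control, group sparsity, number of switchings, order of contact, Euler discretization, lower error bounds.

## 1. Introduction

This paper is about the problem

$$
\begin{aligned}
\text{Minimize}\quad&\tfrac12\,x(T)^\top Q\,x(T)+q^\top x(T)+\int_0^T\Big\{\frac\alpha2|u(t)|^2+|u(t)|\Big\}\,\mathrm dt\\
\text{such that}\quad&\dot x=Ax+Bu,\qquad x(0)=x_0,\\
\text{and}\quad&|u(t)|\le1\quad\text{for a.a. }t\in[0,T].
\end{aligned}\tag{P}
$$

The matrices $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ are constant, $Q$ is symmetric positive semi-definite, $\alpha\ge0$, and $|\cdot|$ is the Euclidean norm. This is the time-invariant, terminal-cost case of the group sparsity problem of Schneider and Wachsmuth [8]. Up to scaling, it contains their rocket vehicle example.

For $\alpha=0$, an optimal control $u^*$ vanishes where the switching function satisfies $|\sigma|<1$ and has norm one where $|\sigma|>1$. Let $u_h^\alpha$ solve the Euler discretization with mesh size $h$. It is proved in [8] that $\|u_h^\alpha-u^*\|_{L^1}\lesssim(\alpha+h)^\kappa$ if, for some $\kappa\in(0,1]$,

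$$
\operatorname{meas}\{t\in[0,T]:\ \big||\sigma(t)|-1\big|\le\varepsilon\}\le C\varepsilon^\kappa\qquad\text{for all }\varepsilon>0.\tag{1.1}
$$

There, (1.1) is a hypothesis, which is checked numerically in the example. We ask which exponent the dimension $n$ alone guarantees, and whether the scheme can really be that slow.

For box constraints and other polyhedral control sets, the corresponding question concerns zeros of linear functions of the adjoint state. These have multiplicity at most $n-1$, or at most $n$ if a sparsity threshold is subtracted. This underlies Feldbaum's theorem on the number of switchings [5, Chap. III], its counterpart for coordinate-wise $L^1$-costs [3], and the Hölder estimates of [7, 10]. Rates in terms of the multiplicity of a switching point were obtained for the heat equation in [9], and converse results for regularization errors are discussed in [1, 11].

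For controls in a Euclidean ball, the closest results known to us are also linear in $n$. Time-optimal controls switch at most $n-1$ times if the spectrum of $A$ is real, and not at all if $B$ is invertible [6]. In minimum-fuel problems without a bound on the control, $n$ impulses suffice [4].

In (P), the relevant event is the contact of the curve $\sigma$ with a sphere. Since $|\sigma|^2$ is quadratic in the adjoint state, classical zero counting (cf. [2]) gives the upper bound

$$
N:=\frac{n(n+1)}2 .
$$

Two things might make this bound far too pessimistic. The quadratic form $BB^\top$ has to be positive semi-definite, which the zero count ignores. Also, a strictly convex terminal cost penalizes changes of the control near a flat contact, so the true error could be much smaller than (1.1) suggests. We show that the first effect gives no improvement and that the second gives none to leading order in $n$.

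Our results are as follows.

- If $|\sigma|\not\equiv1$, then (1.1) holds with $\kappa=1/N$. If, in addition, $A$ has real spectrum, then $u^*$ switches at most $N$ times (Theorem 3.2).
- For $m=n$, both bounds are attained, for every $n$. For $1\le m\le n$, the order of contact and the number of switchings can each be at least $nm-m(m-1)/2$ (Theorem 4.3).
- For $m=n\ge2$, $Q=0$ and any $C_0>0$, there is a problem whose error is of exact order $(\alpha+h)^{1/N}$ in the range $\alpha\ge C_0h$. If $N$ is odd, the restriction on $\alpha$ is not needed (Theorem 5.3).
- For $m=n\ge49$ and any prescribed $Q$, there is a problem whose error is bounded below by a multiple of $(\alpha+h)^{1/k_n}$ for all small $\alpha,h\ge0$, where $k_n=n^2/2-O(n^{3/2})$ (Theorem 6.3). This happens even for the system $\dot x=Ax+u$ with the terminal cost $\frac12|x(T)|^2$.

Section 2 fixes the notation, and Section 3 contains the upper bounds. The extremal switching functions are constructed in Section 4. In Section 5 we turn contact of high order into lower error bounds. Section 6 treats strictly convex terminal costs, which need a different construction.

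## 2. Notation and standing assumptions

### 2.1. Notation

We write $U_{\rm ad}$ for the set of measurable $u:[0,T]\to\mathbb R^m$ with $|u|\le1$ a.e., and we put

$$
f(x):=\tfrac12x^\top Qx+q^\top x,\qquad d(n,m):=nm-\frac{m(m-1)}2 .
$$

Thus $d(n,1)=n$ and $d(n,n)=N$. The constants implied by $\lesssim$ and $O(\cdot)$ may depend on the data of (P). They do not depend on $\alpha$, on $h$, or on the length $\delta$ used in Sections 5 and 6. The imaginary unit is $\mathrm i$, and $0^0:=1$.

### 2.2. Standing assumptions

The data are as in Section 1. The sparsity weight and the control bound are normalized to one. Arbitrary positive constants are reduced to this case by scaling the control and the objective. The symbols $u^*$, $x^*$ and $\sigma$ always refer to (P) with $\alpha=0$.

## 3. Optimality conditions and upper bounds

By [8, Thm. 3.4], a feasible pair $(x^*,u^*)$ is optimal if and only if $u^*(t)$ minimizes $v\mapsto\sigma(t)^\top v+|v|$ over the unit ball for a.a. $t$, where

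$$
\sigma(t)=B^\top e^{A^\top(T-t)}\eta,\qquad \eta=Qx^*(T)+q.\tag{3.1}
$$

All optimal controls have the same $\eta$, see [8, Cor. 3.6].

We regard $\sigma$ as a function on $\mathbb R$ and set $\varphi:=|\sigma|^2-1$. This function is analytic. We call the problem *nonsingular* if $\varphi\not\equiv0$. In that case the optimal control is unique, namely

$$
u^*=-\frac{\sigma}{|\sigma|}\ \text{ on }\{\varphi>0\},\qquad u^*=0\ \text{ on }\{\varphi<0\}.\tag{3.2}
$$

A zero of $\varphi$ of multiplicity $k$ is a *contact point of order $k$*. The *switching points*, at which $u^*$ jumps, are the contact points of odd order in $(0,T)$.

The following observation lets us prescribe the switching function.

**Lemma 3.1.** *Let $A,B,T,\eta$ be such that $\sigma(t)=B^\top e^{A^\top(T-t)}\eta$ satisfies $|\sigma|\not\equiv1$. For all $Q$ and $x_0$ there is $q$ such that $\sigma$ is the switching function of* (P). *If $Q$ is positive definite, one may instead prescribe $q$ and choose $x_0$.*

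*Proof.* Define $u^*$ by (3.2). It suffices to satisfy

$$
\eta=Q\Big(e^{AT}x_0+\int_0^Te^{A(T-t)}Bu^*(t)\,\mathrm dt\Big)+q .
$$

This can be solved for $q$, and it can be solved for $x_0$ if $Q$ is invertible. ∎

The next proof uses Pólya's classical factorization of differential operators. See [2] for zero bounds of this kind.

**Theorem 3.2.** *Let $\omega_A$ be the largest imaginary part of an eigenvalue of $A$.*

(a) *If $A$ has no eigenvalue on the imaginary axis, then* (P) *is nonsingular.*

(b) *If* (P) *is nonsingular, every compact interval of length less than $\pi/(2\omega_A)$ contains at most $N$ contact points, counted with their orders. If $\omega_A=0$, this holds for the whole real line.*

(c) *If* (P) *is nonsingular, then* (1.1) *holds with $\kappa=1/N$. If $[0,T]$ contains a contact point of order $k$, then* (1.1) *fails for every $\kappa>1/k$.*

*Proof.* (a) An exponential polynomial that is bounded on $\mathbb R$ has only purely imaginary exponents. Hence $\sigma$ is either zero or unbounded.

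(b) Let $\lambda(t)=e^{A^\top(T-t)}\eta$. The matrix $X=\lambda\lambda^\top$ solves $\dot X=-A^\top X-XA$ in the $N$-dimensional space of symmetric matrices. Let $\chi$ be the characteristic polynomial of this linear system. Its roots are negatives of sums of two eigenvalues of $A$. Since $|\sigma|^2=\operatorname{tr}(BB^\top X)$, we have $D\chi(D)\varphi=0$ with $D=\mathrm d/\mathrm dt$.

The operator $D\chi(D)$ has order $N+1$. It is a product of real factors $D-a=e^{at}De^{-at}$ and $(D-a)^2+b^2$ with $|b|\le2\omega_A$. On an interval as in the statement, with midpoint $\bar t$, the function $p(t)=e^{at}\cos b(t-\bar t)$ is positive, and

$$
\big((D-a)^2+b^2\big)w=\frac{e^{2at}}p\,D\Big(p^2e^{-2at}\,D\frac wp\Big).
$$

Hence there are positive analytic functions $p_j$ such that $\varphi_0=\varphi$ and $\varphi_{j+1}=D(p_j\varphi_j)$ lead to $\varphi_{N+1}=0$. Let $j\le N$ be the last index with $\varphi_j\not\equiv0$. Then $p_j\varphi_j$ is a nonzero constant. By Rolle's theorem, $\varphi$ has at most $j$ zeros in the interval, counted with multiplicity.

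(c) Near a contact point $t_*$ of order $k$, the quantity $\big||\sigma(t)|-1\big|$ is bounded above and below by positive multiples of $|t-t_*|^k$. By (b), there are finitely many contact points in $[0,T]$, each of order at most $N$. Both claims follow. ∎

**Remark 3.3.** For coordinate-wise sparsity with box constraints, the functions $\sigma_i\pm1$ take the place of $\varphi$. They solve a linear equation of order $n+1$. Unless they vanish identically, their zeros have multiplicity at most $n$, so the analogue of (1.1) holds with $\kappa=1/n$ for every $m$.

## 4. Switching functions with contact of high order

For $a\in\mathbb R^n$ and a matrix $V\in\mathbb R^{m\times n}$ with columns $v_i$, we define

$$
y(s):=\sum_ie^{a_is}v_i,\qquad
\Phi_l(a,V):=\frac{\mathrm d^l}{\mathrm ds^l}\big(|y|^2-1\big)(0)=\sum_{i,j}v_i^\top v_j\,(a_i+a_j)^l-0^l .
$$

We call the pair $(a,V)$ *$k$-flat* if

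1. the numbers $a_i$ are distinct and nonzero;
2. $\Phi_0,\dots,\Phi_{k-1}$ vanish at $(a,V)$, and the derivative of $(\Phi_0,\dots,\Phi_{k-1})$ with respect to $V$ is onto $\mathbb R^k$;
3. $y(0),y'(0),\dots,y^{(m-1)}(0)$ form a basis of $\mathbb R^m$.

### 4.1. As many controls as states

Let $m=n$ and $k=N$. If the sums $a_i+a_j$, $i\le j$, are distinct, the equations $\Phi_l=0$ determine the Gram matrix $V^\top V$. The task is to find exponents for which this matrix is positive definite. We place them near a geometric progression. Each small denominator then controls the size and the sign of one diagonal entry.

**Lemma 4.1.** *For $m=n$ there is an $N$-flat pair.*

*Proof.* For $n=1$ take $a=V=1$. For $n\ge2$ we number the exponents from $0$ to $n-1$ and put

$$
a_0=\varepsilon,\qquad a_1=1,\qquad a_{j+1}=2a_j+\tau_j\quad(1\le j\le n-2).
$$

Consider the $N$ nodes $\mu_{ij}=a_i+a_j$, $0\le i\le j\le n-1$. For $\varepsilon=0$ and $\tau=0$, uniqueness of binary expansions shows that the only coincidences are $\mu_{jj}=\mu_{0,j+1}$ for $1\le j\le n-2$, and that only $\mu_{00}$ vanishes. For $\varepsilon=0$ we have $\mu_{0,j+1}-\mu_{jj}=\tau_j$. So the nodes are distinct and nonzero if first the $\tau_j\ne0$ and then $\varepsilon\ne0$ are chosen small.

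The values at zero of the Lagrange polynomials for these nodes are

$$
w_{ij}=\prod_{(i',j')\ne(i,j)}\frac{\mu_{i'j'}}{\mu_{i'j'}-\mu_{ij}} .
$$

Let $G$ be the symmetric matrix with $G_{ii}=w_{ii}$ and $G_{ij}=w_{ij}/2$ for $i<j$. Interpolation of monomials gives

$$
\sum_{i,j}G_{ij}(a_i+a_j)^l=0^l\qquad(0\le l<N).\tag{4.1}
$$

For fixed $\tau$ and $\varepsilon\to0$, we have $w_{00}\to1$ and $w_{ij}=\varepsilon(c_{ij}+o(1))$ for $(i,j)\neq(0,0)$, where

$$
c_{ij}=-\frac2{\mu_{ij}}\prod_{(i',j')\ne(i,j),(0,0)}\frac{\mu_{i'j'}}{\mu_{i'j'}-\mu_{ij}}\,\bigg|_{\varepsilon=0}.
$$

The Schur complement of $G_{00}$ in $G$ is therefore $\varepsilon(S+o(1))$. Here $S$ is the symmetric matrix, indexed by $1,\dots,n-1$, with $S_{jj}=c_{jj}$ and $S_{ij}=c_{ij}/2$ for $i<j$.

Now let $\tau\to0$. By the list of coincidences, the off-diagonal entries of $S$ stay bounded, and $c_{n-1,n-1}$ tends to some $c\ne0$. For $j\le n-2$, the product $\tau_jc_{jj}$ tends to some $c_j\ne0$. We give $\tau_j$ the sign of $c\,c_j$. Then the first $n-2$ diagonal entries of $cS$ tend to $+\infty$ and the last one tends to $c^2$. Thus $cS$ is positive definite for small $\tau$.

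Fix such a $\tau$, and take $\varepsilon$ small with the sign of $c$. Then $G$ is positive definite, so $G=V^\top V$ with $V$ invertible.

Property 1 is clear, and the $\Phi_l$ vanish by (4.1). The map $V\mapsto V^\top V$ is a submersion onto the symmetric matrices at invertible $V$. The left-hand sides of (4.1) define a linear isomorphism from the symmetric matrices to $\mathbb R^N$, since the nodes are distinct. This proves property 2. Finally, $(y(0),\dots,y^{(n-1)}(0))$ is the product of $V$ and an invertible Vandermonde matrix, which gives property 3. ∎

### 4.2. Fewer controls

With $m$ fixed, each additional fast mode raises the order of contact by $m$.

**Lemma 4.2.** *If there is a $k$-flat pair for $(n,m)$ and $k\ge2m-1$, then there is a $(k+m)$-flat pair for $(n+1,m)$.*

*Proof.* Let $(a,V^0)$ be $k$-flat. Consider $V$ near $V^0$ with associated curve $y$, a vector $p=(p_0,\dots,p_{m-1})$, and a small number $\varepsilon$. By property 3, the equations

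$$
2\,w^\top y^{(r)}(0)=\varepsilon^{m-1-r}p_r\qquad(0\le r<m)
$$

define $w\in\mathbb R^m$ as a smooth function of $(V,p,\varepsilon)$, including at $\varepsilon=0$. For $\varepsilon>0$ we append

$$
a_{n+1}=1/\varepsilon,\qquad v_{n+1}=\varepsilon^{k-m+1}w .
$$

By Leibniz' rule, the values $\widehat\Phi_l$ for the extended pair are

$$
\widehat\Phi_l=\Phi_l(a,V)+\varepsilon^{k-l}\Big(\sum_{r<m}\binom lrp_r+\varepsilon R_l\Big),
$$

where

$$
R_l=2\sum_{r=m}^l\binom lr\varepsilon^{r-m}\,w^\top y^{(r)}(0)+2^l\varepsilon^{k-2m+1}|w|^2 .
$$

Since $k\ge2m-1$, the function $R_l$ is smooth at $\varepsilon=0$.

Put $\Psi_l=\widehat\Phi_l$ for $l<k$ and $\Psi_l=\varepsilon^{l-k}\widehat\Phi_l$ for $k\le l<k+m$. These functions extend smoothly to $\varepsilon=0$, where

$$
\Psi_l=\Phi_l(a,V)\quad(l<k),\qquad
\Psi_l=0^{l-k}\,\Phi_l(a,V)+\sum_{r<m}\binom lrp_r\quad(k\le l<k+m).
$$

The $m\times m$ matrix $\binom lr$ in the second group is invertible, because a polynomial of degree less than $m$ is determined by its values at $k,\dots,k+m-1$. Hence $\Psi$ has a zero $(V^0,p^0,0)$ at which its derivative with respect to $(V,p)$ is surjective.

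By the implicit function theorem, for every small $\varepsilon>0$ there is a zero with surjective derivative, and these zeros converge to $(V^0,p^0)$. By the chain rule, the extended pair has property 2. Property 1 holds for small $\varepsilon$. The new mode changes $y^{(r)}(0)$, $r<m$, by $O(\varepsilon^{k-2m+2})$, so property 3 persists. ∎

**Theorem 4.3.** *Let $1\le m\le n$, and let $T$, $Q$ and $x_0$ be given. There is an invertible diagonal matrix $A$ with the following properties.*

(a) *There is $B$ such that, for every $t_*\in(0,T)$ and a suitable $q$, the point $t_*$ is a contact point of order at least $d(n,m)$. The vector $\dot\sigma(t_*)$ does not depend on $t_*$, and it is nonzero if $m\ge2$.*

(b) *There are $B$ and $q$ such that the unique optimal control has at least $d(n,m)$ switching points.*

*For $m=n$, the order in* (a) *and the number in* (b) *are exactly $N$. In particular, the exponent $1/N$ in Theorem 3.2 cannot be increased.*

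*Proof.* Put $k=d(n,m)$. We have $d(m,m)=m(m+1)/2\ge2m-1$ and $d(n+1,m)=d(n,m)+m$. Lemmas 4.1 and 4.2 thus provide a $k$-flat pair $(a,V)$. Let

$$
A=\operatorname{diag}(a),\qquad B=V^\top,\qquad\eta_i=e^{-a_i(T-t_*)} .
$$

Then $\sigma(t)=y(t_*-t)$, and $|\sigma|\not\equiv1$ since $y$ is unbounded. Lemma 3.1 and properties 2 and 3 give (a).

For (b), fix $t_*$. We show by induction on $j=0,\dots,k$ that $V$ can be perturbed so that

- $\Phi_l=0$ for $l<k-j$, and the derivative of $(\Phi_0,\dots,\Phi_{k-1})$ is still surjective;
- $|y|^2-1$ takes nonzero values of alternating sign at some points $t_*>s_0>\dots>s_j>0$.

For $j=0$ this is clear. Suppose it holds for some $j<k$. By surjectivity, an arbitrarily small change of $V$ keeps $\Phi_l=0$ for $l<k-j-1$ and makes $\Phi_{k-j-1}$ nonzero, with the sign opposite to that of $|y(s_j)|^2-1$. The signs at $s_0,\dots,s_j$ and the surjectivity persist. Any sufficiently small $s_{j+1}>0$ completes the step.

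For $j=k$, the function $\varphi$ changes sign at least $k$ times in $(0,t_*)$, and Lemma 3.1 gives (b). The statements for $m=n$ follow from Theorem 3.2. ∎

**Example 4.4.** For $n=m=2$ one may take $A=\operatorname{diag}(1,2)$ and $BB^\top=\begin{pmatrix}6&-4\\-4&3\end{pmatrix}$. Then

$$
|y(s)|^2-1=3e^{4s}-8e^{3s}+6e^{2s}-1=(e^s-1)^3(3e^s+1).
$$

**Remark 4.5.** The switchings in Theorem 4.3(b) survive small changes of $A,B,Q,q,x_0$. Indeed, if the data converge, weak accumulation points of the optimal controls are optimal. Since $\eta$ is unique, it depends continuously on the data, and strict sign changes of $\varphi$ persist.

## 5. Discretization

Let $h=T/K$ with $K\in\mathbb N$. As in [8], the discrete problem uses piecewise constant controls and the recursion $x_{j+1}=x_j+h(Ax_j+Bu_j)$. Its terminal state is

$$
E_hu=(I+hA)^Kx_0+\int_0^TM_h(t)Bu(t)\,\mathrm dt,
$$

where $M_h(t)=(I+hA)^{K-1-j}$ for $t\in[jh,(j+1)h)$. We also allow $h=0$, with $M_0(t)=e^{A(T-t)}$ and the exact terminal state $E_0u$. Put

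$$
J_h^\alpha(u)=f(E_hu)+\int_0^T\Big\{\frac\alpha2|u|^2+|u|\Big\}\,\mathrm dt .
$$

By $u_h^\alpha$ we denote any solution of the discrete problem, or of (P) if $h=0$. Averaging a control over the mesh intervals preserves $E_hu$ and admissibility, and it does not increase the control cost. Hence $u_h^\alpha$ minimizes $J_h^\alpha$ over all of $U_{\rm ad}$.

Under (1.1) with $\kappa\in(0,1]$, Theorems 4.9 and 5.1 of [8] give $\|u_h^\alpha-u^*\|_{L^1}\lesssim(\alpha+h)^\kappa$ for small $\alpha,h\ge0$. Theorem 3.2 therefore has the following consequence.

**Corollary 5.1.** *If* (P) *is nonsingular, then $\|u_h^\alpha-u^*\|_{L^1}\lesssim(\alpha+h)^{1/N}$ for all sufficiently small $\alpha,h\ge0$.*

To bound the error from below, we change the magnitude of $u^*$ next to contact points. Let $t_1,\dots,t_L\in(0,T)$ be distinct contact points. For each $l$, fix one side of $t_l$, and let $I_l$ be the interval of length $\delta$ adjacent to $t_l$ on that side. For small $\delta$, the norm $|u^*|$ has a constant value $\rho_l\in\{0,1\}$ on $I_l$. Choose numbers $\theta_l$ with $0<\rho_l+\theta_l<1$, and define

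$$
\gamma_l:=\tfrac12(T-t_l)|\dot\sigma(t_l)|^2,\qquad
\Gamma(\alpha,h):=\sum_{l=1}^L\theta_l\Big(h\gamma_l-\alpha\big(\rho_l+\tfrac12\theta_l\big)\Big).
$$

**Lemma 5.2.** *Let* (P) *be nonsingular, and let all $t_l$ have order at least $k\ge3$. Assume that for each small $\delta>0$ there is a measurable real function $\theta$ that vanishes outside $\bigcup_lI_l$ and satisfies*

$$
\theta=\theta_l+O(\delta)\ \text{ uniformly on }I_l,\qquad Q\int_0^T\theta(t)\,e^{A(T-t)}B\sigma(t)\,\mathrm dt=O(\delta^k).\tag{5.1}
$$

*Let $c_0>0$. Then*

$$
\|u_h^\alpha-u^*\|_{L^1}\gtrsim(\alpha+h)^{1/k}
$$

*for all sufficiently small $\alpha,h\ge0$ with $\Gamma(\alpha,h)\ge c_0(\alpha+h)$.*

*Proof.* Put $\zeta=\alpha+h$, which we may assume to be positive. Let $\delta=(\tau\zeta)^{1/k}$, where $\tau\in(0,1]$ will be fixed below. We compare $u^*$ with $v=u^*-\theta\sigma$. On $I_l$ we have $|v|=\rho_l+\theta|\sigma|\in(0,1)$ for small $\delta$, so $v\in U_{\rm ad}$.

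*Terminal cost.* Let $\Delta=E_hv-E_hu^*=-\int_0^T\theta M_hB\sigma\,\mathrm dt$. Since $M_h-M_0=O(h)$, condition (5.1) gives $Q\Delta=O(\delta^k+h\delta)=O(\zeta)$. Moreover, $\Delta^\top Q\Delta\lesssim|Q\Delta|^2$. Thus

$$
f(E_hv)-f(E_hu^*)=\eta^\top\Delta+(E_hu^*-E_0u^*)^\top Q\Delta+\tfrac12\Delta^\top Q\Delta=\eta^\top\Delta+O(\zeta^2).
$$

For $t\in[jh,(j+1)h)$ let $r(t)=(j+1)h-t$. From $\log(I+hA)=hA-\frac12h^2A^2+O(h^3)$ we obtain, uniformly in $t$,

$$
B^\top M_h(t)^\top\eta=\sigma(t)+r(t)\dot\sigma(t)-\frac h2(T-t)\ddot\sigma(t)+O(h^2).
$$

The contact has order at least three, so $\sigma^\top\dot\sigma=O(\delta^2)$ and $\sigma^\top\ddot\sigma=-|\dot\sigma|^2+O(\delta)$ on $I_l$. It follows that

$$
\eta^\top\Delta=-\int_0^T\theta|\sigma|^2\,\mathrm dt-h\delta\sum_l\theta_l\gamma_l+O(h\delta^2+h^2\delta).
$$

*Control cost.* Passing from $u^*$ to $v$ changes the control cost by

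$$
\int_0^T\theta|\sigma|\,\mathrm dt+\alpha\delta\sum_l\theta_l\big(\rho_l+\tfrac12\theta_l\big)+O(\alpha\delta^2).
$$

We have $|\sigma|-|\sigma|^2=O(\delta^k)$ on $I_l$. Adding the two contributions gives, with $C$ independent of $\tau$,

$$
\begin{aligned}
J_h^\alpha(v)-J_h^\alpha(u^*)&\le-\delta\,\Gamma(\alpha,h)+C(\delta^{k+1}+\zeta\delta^2+\zeta^2)\\
&\le-\zeta\delta\,\big(c_0-C\tau-C\delta-C\zeta/\delta\big).
\end{aligned}
$$

Fix $\tau\le c_0/(4C)$. Both $\delta$ and $\zeta/\delta$ tend to zero with $\zeta$. By optimality of $u_h^\alpha$, we get for small $\zeta$

$$
J_h^\alpha(u_h^\alpha)-J_h^\alpha(u^*)\le-\tfrac12c_0\zeta\delta.\tag{5.2}
$$

*Conclusion.* The functional $J_h^\alpha-J_0^0$ is smooth, with gradient

$$
B^\top\big[M_h^\top\nabla f(E_hu)-M_0^\top\nabla f(E_0u)\big]+\alpha u .
$$

This is $O(\zeta)$ in $L^\infty$, uniformly on $U_{\rm ad}$. Since $J_0^0(u_h^\alpha)\ge J_0^0(u^*)$, the left-hand side of (5.2) is at least $-C'\zeta\|u_h^\alpha-u^*\|_{L^1}$. Hence $\|u_h^\alpha-u^*\|_{L^1}\gtrsim\delta$. ∎

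The numbers $\gamma_l$ come from the curvature of the sphere. At a contact of order at least three, the Euler propagator moves $\sigma$ outwards by $h\gamma_l$. For $m=1$ this term vanishes.

If $Q=0$, condition (5.1) holds with piecewise constant $\theta$, and one contact point suffices.

**Theorem 5.3.** *Let $2\le m\le n$ and $C_0>0$. There is a nonsingular problem* (P) *with $Q=0$ and diagonal $A$ such that*

$$
\|u_h^\alpha-u^*\|_{L^1}\gtrsim h^{1/d(n,m)}\qquad\text{for }\alpha=C_0h\text{ and all small }h.
$$

*If $m=n$, this problem satisfies*

$$
(\alpha+h)^{1/N}\lesssim\|u_h^\alpha-u^*\|_{L^1}\lesssim(\alpha+h)^{1/N}\tag{5.3}
$$

*for all small $\alpha,h\ge0$ with $\alpha\ge C_0h$. If $m=n$ and $N$ is odd, then* (5.3) *holds for all small $\alpha,h\ge0$.*

*Proof.* Take the problem of Theorem 4.3(a), with $t_1=t_*$ so close to $T$ that $0<\gamma_1\le C_0/4$. We apply Lemma 5.2 with $L=1$ and $k=d(n,m)\ge3$.

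If $|u^*|=1$ on one side of $t_1$, choose this side and $\theta_1=-\frac12$. For $\alpha\ge C_0h$ we get

$$
\Gamma=\tfrac38\alpha-\tfrac12h\gamma_1\ge\tfrac14\alpha\gtrsim\alpha+h .
$$

If $u^*=0$ on one side, choose this side and $\theta_1=\gamma_1/C_0$. For $\alpha\le C_0h$ we get

$$
\Gamma\ge\tfrac12\theta_1\gamma_1h\gtrsim\alpha+h .
$$

At least one of the two cases occurs, and each covers $\alpha=C_0h$.

Now let $m=n$. By Theorem 3.2(b), $t_1$ is the only real zero of $\varphi$. Since $|\sigma|$ is unbounded, $\varphi$ is positive on at least one side, so the first case occurs. If $N$ is odd, both cases occur. The upper bound is Corollary 5.1. ∎

## 6. Strictly convex terminal costs

If $Q$ is positive definite, the variation in the last proof costs an amount of order $\delta^2$, far more than its gain of order $\delta^{k+1}$. We need a variation that leaves the terminal state almost unchanged, as required by (5.1). The sign of $\theta$ on each $I_l$ is prescribed, so this calls for cancellation between several contact points, all of high order.

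We make $|\sigma|^2$ periodic, so that one flat contact is repeated many times. We also add terms to $BB^\top$ that cancel in $|\sigma|^2$ but oscillate with a longer period in $e^{-At}B\sigma(t)$. These terms allow us to correct the terminal state by varying $\theta$ slightly from one contact point to the next.

### 6.1. Construction of the system

Let $g\ge4$ be an integer, and put $P=2g+1$ and $T=2\pi(2P+1)$. For $1\le\nu\le g$ let $\Lambda_\nu=\{jP^\nu:\ j\in\mathbb Z,\ 0<|j|\le g\}$. Define the frequency sets

$$
\Omega_0=\{0\}\cup\bigcup_{\nu=1}^g\Lambda_\nu,\qquad
\Omega=\Omega_0\cup\Big\{\pm\frac\nu P,\ \pm\Big(\frac\nu P+P^\nu\Big):\ 1\le\nu\le g\Big\}.
$$

Then $\#\Omega=2g^2+4g+1$. As state and control space we use the real Euclidean space

$$
Z=\{z\in\mathbb C^\Omega:\ z_{-\omega}=\overline{z_\omega}\},\qquad\langle z,z'\rangle=\sum_\omega z_{-\omega}z'_\omega,
$$

which has dimension $\#\Omega$. The operator $(Az)_\omega=\mathrm i\omega z_\omega$ is skew-symmetric on $Z$. We write $z(t)=(e^{\mathrm i\omega t})_{\omega\in\Omega}$, and $e_\omega$ for the unit vectors of $\mathbb C^\Omega$.

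Let $\Pi$ be the set of unordered pairs $\{\omega,\omega'\}$ with $\omega+\omega'>0$ whose members belong to two different sets $\Lambda_\nu$. Expansions in base $P$ with digits $-g,\dots,g$ are unique. Hence $\#\Pi=g^4-g^3$, and the sums $\omega+\omega'$ over $\Pi$ are distinct.

Given real numbers $c_{\omega\omega'}$ for the pairs in $\Pi$, we set $c_{-\omega,-\omega'}=-c_{\omega\omega'}$, and $c_{\omega\omega'}=0$ for all remaining pairs. Put

$$
F(t)=\sum_\Pi c_{\omega\omega'}\sin(\omega+\omega')t,\qquad
b_\omega(t)=\frac1{4\mathrm i}\sum_{\omega'}c_{\omega\omega'}e^{\mathrm i(\omega+\omega')t}.
$$

The vector $b(t)$ is $2\pi$-periodic and supported in $\Omega_0$, and

$$
\sum_\omega b_\omega=F,\qquad b_{-\omega}(t)=\overline{b_\omega(t)}=-b_\omega(-t).\tag{6.1}
$$

**Lemma 6.1.** *The coefficients can be chosen so that $b(t)=O(t^{2g})$ and $F(t)=t^k+O(t^{k+1})$ as $t\to0$, with an odd integer $k\ge2g^4-6g^3-1$.*

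*Proof.* We impose

$$
\sum_{\omega'}c_{\omega\omega'}(\omega+\omega')^r=0\qquad(0\le r<2g)
$$

for the $g^2$ positive elements $\omega$ of $\Omega_0$. By (6.1), these $2g^3$ conditions give $b(t)=O(t^{2g})$. We also impose $F^{(2r-1)}(0)=0$ for $1\le r\le g^4-3g^3-1$.

Altogether there are $\#\Pi-1$ real homogeneous linear conditions, so a nonzero solution exists. Since the frequencies in $F$ are distinct, $F\not\equiv0$. As $F$ is odd, its order $k$ at zero is odd and at least $2(g^4-3g^3)-1$. A real scaling normalizes the leading coefficient. ∎

With these coefficients, consider the quadratic polynomials

$$
\begin{aligned}
H_0(z)&=\frac1{\#\Omega}\sum_\omega z_\omega z_{-\omega},\\
H_1(z)&=\frac1{2\mathrm i}\sum_\Pi c_{\omega\omega'}\,(z_\omega z_{\omega'}-z_{-\omega}z_{-\omega'}),\\
H_2(z)&=\sum_\pm\sum_{\nu=1}^g\sum_{j=-g}^{g-1}\big(z_{\pm(\nu/P+P^\nu)}\,z_{\pm jP^\nu}-z_{\pm\nu/P}\,z_{\pm(j+1)P^\nu}\big).
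\end{aligned}
$$

They are real on $Z$, and $H_0$ is positive definite there. Fix $\varepsilon>0$ so small that $H=H_0+\varepsilon(H_1+H_2)$ is positive definite. Let $B$ be the symmetric positive definite operator on $Z$ with $|Bz|^2=H(z)$. With $\eta=z(T)$, formula (3.1) gives $\sigma(t)=Bz(t)$.

At $z=z(t)$, the two monomials in each term of $H_2$ are both equal to $e^{\pm\mathrm i\mu_{\nu j}t}$, where

$$
\mu_{\nu j}=\frac\nu P+(j+1)P^\nu .
$$

So $H_2(z(t))=0$, and

$$
|\sigma(t)|^2=1+\varepsilon F(t).
$$

Thus $t_l=2\pi l$, $1\le l\le2P$, are contact points of order $k$. The control (3.2) vanishes immediately to their left and has norm one immediately to their right. We choose

$$
\begin{aligned}
&I_l=(t_l-\delta,t_l),&&\rho_l=0,&&\theta_l=\tfrac12&&\text{for }1\le l\le P,\\
&I_l=(t_l,t_l+\delta),&&\rho_l=1,&&\theta_l=-\tfrac12&&\text{for }P<l\le2P.
\end{aligned}\tag{6.2}
$$

### 6.2. Variations that almost preserve the terminal state

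**Lemma 6.2.** *For small $\delta>0$ there is a real function $\theta$, vanishing outside $\bigcup_lI_l$, such that $\theta=\theta_l+O(\delta)$ uniformly on $I_l$ and*

$$
\int_0^T\theta(t)\,e^{-At}B\sigma(t)\,\mathrm dt=O(\delta^{k+1}).
$$

*Proof.* For $w\in Z$ we have

$$
\langle w,e^{-At}B\sigma(t)\rangle=\tfrac12H'(z(t))\,e^{At}w=\sum_\omega w_\omega\psi_\omega(t),\qquad
\psi_\omega(t):=\tfrac12z_\omega(t)\frac{\partial H}{\partial z_\omega}(z(t)).
$$

It is thus enough to achieve $\int\theta\psi\,\mathrm dt=O(\delta^{k+1})$. Differentiation gives

$$
\psi(t)=\frac1{\#\Omega}\sum_\omega e_\omega+\varepsilon b(t)+\frac\varepsilon2\sum_{\nu,j}\big(v^+_{\nu j}e^{\mathrm i\mu_{\nu j}t}+v^-_{\nu j}e^{-\mathrm i\mu_{\nu j}t}\big),\tag{6.3}
$$

where

$$
v^\pm_{\nu j}=e_{\pm(\nu/P+P^\nu)}+e_{\pm jP^\nu}-e_{\pm\nu/P}-e_{\pm(j+1)P^\nu}.
$$

We will use that, for $\mu\in\frac1P\mathbb Z$, the sum of $e^{2\pi\mathrm i\mu l}$ over $P$ consecutive integers $l$ equals $P$ if $\mu\in\mathbb Z$ and vanishes otherwise.

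*Step 1: the uncorrected variation.* Let $\theta^0=\theta_l$ on $I_l$ and $\theta^0=0$ elsewhere. Then $\int\theta^0\,\mathrm dt=0$ and $\int\theta^0e^{\pm\mathrm i\mu_{\nu j}t}\,\mathrm dt=0$. Hence $\int\theta^0\psi\,\mathrm dt=\varepsilon\xi$, where

$$
\xi=\frac P2\int_0^\delta\big(b(-s)-b(s)\big)\,\mathrm ds=O(\delta^{2g+1}).
$$

By (6.1), the vector $\xi$ is real and even, that is, $\xi_{-\omega}=\xi_\omega$. It is supported in $\Omega_0$, and

$$
\Sigma:=\sum_\omega\xi_\omega=-P\int_0^\delta F(s)\,\mathrm ds=O(\delta^{k+1}).
$$

*Step 2: representation of the residual.* For $0\le j<g$ we have

$$
v^+_{\nu j}-v^+_{\nu,-j-1}=e_{jP^\nu}+e_{-jP^\nu}-e_{(j+1)P^\nu}-e_{-(j+1)P^\nu}.
$$

By telescoping, the real span of the $v^+_{\nu j}$ contains $2e_0-e_\omega-e_{-\omega}$ for every $\omega\in\Omega_0$. It therefore contains every real even vector that is supported in $\Omega_0$ and has coordinate sum zero. Consequently, there are real numbers $x_{\nu j}=O(\delta^{2g+1})$ with

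$$
\xi-\Sigma e_0=\sum_{\nu,j}x_{\nu j}v^+_{\nu j}=\sum_{\nu,j}x_{\nu j}v^-_{\nu j}.\tag{6.4}
$$

The second equality follows from the first by the reflection $\omega\mapsto-\omega$.

*Step 3: a moment problem.* We claim that for each $\nu$ there is a complex polynomial $p_\nu$ with

$$
\int_{-\delta}^0p_\nu(s)e^{\mathrm i\mu_{\nu j}s}\,\mathrm ds=-x_{\nu j}\quad(-g\le j<g),\qquad\max_{[-\delta,0]}|p_\nu|=O(\delta).\tag{6.5}
$$

The $2g$ exponentials span the solution space of a linear differential equation of order $2g$. This space has a basis of functions $\phi_r(s)=s^r+O(s^{2g})$, $0\le r<2g$. The equations in (6.5) amount to prescribing the numbers $\int_{-\delta}^0p_\nu\phi_r\,\mathrm ds$, with values of size $O(\delta^{2g+1})$. For $p_\nu(s)=\sum_{r'<2g}\beta_{r'}(s/\delta)^{r'}$ we have

$$
\delta^{-r-1}\int_{-\delta}^0p_\nu\phi_r\,\mathrm ds=\sum_{r'<2g}\beta_{r'}\Big(\int_{-1}^0s^{r+r'}\,\mathrm ds+O(\delta)\Big).
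$$

The matrix on the right converges to an invertible Gram matrix. The prescribed left-hand sides are $O(\delta^{2g-r})=O(\delta)$. So there is a solution with $\beta_{r'}=O(\delta)$, which proves the claim.

*Step 4: the correction.* Define

$$
\theta^1(t_l+s)=\frac2P\operatorname{Re}\sum_{\nu=1}^ge^{-2\pi\mathrm i\nu l/P}p_\nu(s)\qquad(1\le l\le P,\ -\delta<s<0),
$$

and $\theta^1=0$ elsewhere. Then $\theta^1=O(\delta)$. The residues $0,\pm1,\dots,\pm g$ are distinct modulo $P$. Summation over $l$ and (6.5) therefore give

$$
\int\theta^1e^{\mathrm i\mu t}\,\mathrm dt=0\quad(\mu\in\mathbb Z),\qquad\int\theta^1e^{\pm\mathrm i\mu_{\nu j}t}\,\mathrm dt=-x_{\nu j}.
$$

For the lower sign we used that $\theta^1$ and $x_{\nu j}$ are real. By (6.3) and (6.4), $\int\theta^1\psi\,\mathrm dt=-\varepsilon(\xi-\Sigma e_0)$. Hence $\theta=\theta^0+\theta^1$ satisfies

$$
\int\theta\psi\,\mathrm dt=\varepsilon\Sigma e_0=O(\delta^{k+1}).\qquad∎
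$$

**Theorem 6.3.** *Let $m=n\ge49$, let $g$ be the largest integer with $2g^2+4g+1\le n$, and put*

$$
k_n=2g^4-6g^3-1=\tfrac12n^2-O(n^{3/2}).
$$

*There are $A\in\mathbb R^{n\times n}$ and $T>0$ with the following property for $B=I$. For every positive semi-definite $Q$ and every $x_0$ there is $q$ such that* (P) *is nonsingular and*

$$
(\alpha+h)^{1/k_n}\lesssim\|u_h^\alpha-u^*\|_{L^1}\lesssim(\alpha+h)^{1/N}
$$

*for all sufficiently small $\alpha,h\ge0$. If $Q$ is positive definite, one may instead prescribe $q$ and choose $x_0$. In particular, the terminal cost can be $\frac12|x(T)|^2$.*

*Proof.* We have $g\ge4$ and $n=2g^2+O(g)$, which gives the asymptotic formula for $k_n$.

Take the system of Section 6.1 in an orthonormal basis of $Z$. Append $n-\#\Omega$ decoupled equations $\dot x_i=u_i$ with $\eta_i=0$. This only appends zeros to $\sigma$ and to the integral in Lemma 6.2. Next, replace $(A,B,\eta)$ by $(B^{-1}AB,\,I,\,B^\top\eta)$. This leaves $\sigma$ unchanged and multiplies that integral by $B^{-1}$.

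Choose $q$, or $x_0$, by Lemma 3.1. By Lemma 6.2, condition (5.1) holds for the choice (6.2), whatever $Q$ is.

The function $\sigma$ is $2\pi P$-periodic, so $\gamma_l-\gamma_{l+P}=\pi P|\dot\sigma(t_l)|^2$ for $l\le P$. Inserting (6.2) gives

$$
\Gamma(\alpha,h)=\frac P4\,\alpha+\frac{\pi P}2\,h\sum_{l=1}^P|\dot\sigma(t_l)|^2 .
$$

In the notation of Section 6.1, $\dot\sigma=B\dot z$ never vanishes. Hence $\Gamma(\alpha,h)\ge c_0(\alpha+h)$ for all $\alpha,h\ge0$, with some $c_0>0$. Lemma 5.2 with $k\ge k_n$ gives the lower bound, and Corollary 5.1 gives the upper bound. ∎

## 7. Conclusions and outlook

For nonsingular time-invariant problems with terminal cost, the best exponent in (1.1) that depends only on the state dimension is $2/(n(n+1))$. For real spectrum, the largest possible number of switchings is $n(n+1)/2$. The resulting error estimate is attained exactly for linear terminal costs with $\alpha$ proportional to $h$ (for $n\ge2$). For positive definite terminal weights it is attained up to a factor $1+O(n^{-1/2})$ in the exponent. These are worst-case statements, and we do not claim that contact of such high order is typical.

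Several questions remain open. For $1<m<n$, we only know that the largest order of contact lies between $d(n,m)$ and $N$. In particular, we do not know whether it grows linearly in $n$ for two or three controls. We have not determined the exact worst-case convergence order for positive definite $Q$, or for the unregularized Euler scheme when $N$ is even. Finally, a running cost that is quadratic in the state couples the adjoint equation to the control. The switching function is then no longer an exponential polynomial, and the proof of Theorem 3.2 does not apply.
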